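# Near-Optimal Exact Disturbance Containment in Randomly Perturbed, Uniformly Controllable Networks of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized System Level Synthesis seeks controllers that confine each disturbance to a neighborhood of its source and remove it in finite time. The known performance guarantee for such controllers assumes a local deadbeat gain, which already achieves containment. We derive existence and near-optimality from centralized controllability and a small amount of heterogeneity. Consider a locally coupled linear quadratic regulation (LQR) problem with uniformly bounded data that is uniformly controllable, stabilizable, and detectable, on a graph of subexponential growth. Perturb the diagonal of its state matrix by independent uniform variables of any sufficiently small width $\sigma>0$, leaving all couplings and actuators unchanged. For the perturbed plant, exact containment is almost surely feasible with a radius and a horizon independent of $\sigma$ and of the number of nodes $N$. With probability at least $1-1/N$, radius $O(\log(1/\varepsilon)+\log(1/\sigma))$ and horizon $O(\log(1/\varepsilon))$ give a loss of at most $\varepsilon$ per node relative to centralized control. A ring example shows that neither order can be improved and that containment can be impossible at $\sigma=0$. Tree examples show that exponential growth cannot be allowed, however small its rate.

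## 1 Introduction

A disturbance in one part of a power grid, building, or process network should ideally leave the rest undisturbed. Localized System Level Synthesis (SLS) makes this a design constraint: the state and input responses to each impulse must vanish outside a given radius and after a given horizon [2–4]. When the constraint can be met, both synthesis and implementation split into local computations.

Much less is known about when it can be met, and at what cost. Zhou and Matias [1] recently proved that the centralized optimal responses decay exponentially in space and time. Truncating them gives near-optimal local controllers, but these controllers let disturbances spread. For exact containment, their guarantee requires a local static gain that makes the closed loop nilpotent, with bounds independent of network size. They ask for weaker, verifiable conditions that preserve the performance and resource bounds.

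The natural candidate is controllability by a centralized controller. It does not suffice: Section 5 gives a ring that can be steered anywhere in one step, yet cannot contain a disturbance within any radius independent of its size. That obstruction, however, relies on exact equality of the subsystem poles. This leads to our question: *after an arbitrarily small random change of the subsystem dynamics, does centralized controllability guarantee exact containment at nearly centralized cost?*

We answer yes on graphs of subexponential growth, under the standing assumptions of [1]. The difficulty is quantitative. Containment requires exact cancellation of every signal leaving a region, including signals carried by arbitrarily weak couplings. The local equations can be nearly singular, and in a large network some will be. A bound on the cost per node therefore needs moment estimates that are uniform over all admissible couplings.

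*Contributions.* The positive results below assume local and uniformly bounded data, uniform stabilizability and detectability, and subexponential growth.

First, suppose that the plant is uniformly controllable and that the diagonal entries of its state matrix are independent, with densities at most $1/\sigma$. We construct an exactly localized finite impulse response (FIR) whose radius and horizon are independent of $N$ and $\sigma$. Any prescribed moment of its column norms is bounded by a polynomial in $1/\sigma$ (Theorem 1). For containment in space alone, it suffices that every state is reached from an input by a short chain of couplings bounded away from zero.

Second, for these uniformly controllable random plants, the loss per node at radius $\kappa$ and horizon $T$ is at most $C\sigma^{-C}e^{-c\kappa}+Ce^{-cT}$. This holds with probability at least $1-1/N$, for all $\kappa$ and $T$ above fixed thresholds (Theorem 2). Every deterministic uniformly controllable plant can be given the same guarantee by an arbitrarily small diagonal change (Corollary 2). Under the dual assumptions on the sensors, the guarantee extends to output feedback (Corollary 3).

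Third, a ring shows that the resulting orders of the radius and horizon are optimal in both $\varepsilon$ and $\sigma$ (Theorem 3). Subdivided trees show that the growth assumption cannot be relaxed to any exponential bound (Proposition 1).

*Related work.* Wang, Matni, and Doyle define localizability through a feasibility test and observe numerically that localized costs are close to the centralized cost [2]. They also design actuator architectures that make the test succeed [5]. Infinite horizon synthesis takes feasibility as a hypothesis [6]. Truncation results [7], [1, Theorem 3] do not need that hypothesis and do not give containment. The closest result is [1, Theorem 4]. We use the decay theorem of [1] and its method of truncating and then repairing. Our addition is to construct the repair operator without a deadbeat gain.

Structured systems theory decides controllability and disturbance decoupling for generic parameter values [8, 9]. Gromov showed that generic underdetermined linear differential operators have differential right inverses [10], and Coron and Lissy used this idea in control [11]. These results concern solvability and give no cost bounds uniform over a family of networks. Our random model follows smoothed analysis [12]. Deliberate heterogeneity has also been used to improve stability margins in platoons [13].

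Two ingredients of the proof have antecedents elsewhere. Counting unknowns in a region against equations on its boundary goes back to Tamari's argument for the Ore condition [14]. Separating the resonances of two independent regions by shifting all parameters together is familiar from Anderson localization [15, 16]. To our knowledge, the uniform inequality that makes the count quantitative (Lemma 3) is new.

*Notation.* Matrices are indexed by scalar state and input coordinates, and $d(a,b)$ is the graph distance between the nodes carrying coordinates $a$ and $b$. A matrix has radius $r$ if its entries vanish whenever $d(a,b)>r$. For $F(z)=\sum_tF[t]z^{-t}$, set $\|F\|_2^2=N^{-1}\sum_t\|F[t]\|_F^2$, and let $\|F\|_\infty$ be its largest operator norm on the unit circle. For a vector or scalar series $\psi$, $|\psi|_1$ is the sum of the absolute values of all its coefficients. The positive constants $C,c$ may change from line to line. They never depend on $N$, $\sigma$, $\kappa$, or $T$.

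## 2 Networked LQR and localized system responses

### 2.1 The network family

On a connected undirected graph with $N$ nodes, consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),$$
with stage cost $\frac12(x^\top Qx+u^\top Ru)$. We adopt the three standing assumptions of [1]. Their constants are common to the whole family of networks.

**Assumption 1 (Locality and bounds).** Each node has at most $d_{\rm blk}$ states and $d_{\rm blk}$ inputs. The matrices $A,B,Q,R$ have radius $r_0\ge1$ and norm at most $L$, where $L>1$. Also $Q\succeq0$ and $R\succeq\gamma I$, where $\gamma\in(0,1)$.

**Assumption 2 (Uniform stabilizability and detectability).** There are $\alpha\in(0,1)$ and gains $K_s,L_s$ of norm at most $L$ such that $\|(A-BK_s)^t\|$ and $\|(A-L_sQ^{1/2})^t\|$ are at most $L\alpha^t$ for all $t\ge0$.

**Assumption 3 (Subexponential growth).** At most $\beta(r)$ coordinates lie within distance $r$ of any node, where $\beta$ is nondecreasing and $\log\beta(r)=o(r)$.

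### 2.2 System Level Synthesis formulation

Let $\mathcal Z=[\,zI-A\;\;-B\,]$. A *response* is a transfer matrix $\Phi=\operatorname{col}(\Phi_x,\Phi_u)$ with
$$\mathcal Z\Phi=I,\qquad \Phi\in z^{-1}\mathcal{RH}_\infty .$$
Responses are precisely the closed-loop maps from $w$ to $(x,u)$ under internally stabilizing state feedback [3]. The cost per node is $J_N(\Phi)=\frac12\|W\Phi\|_2^2$, where $W=\operatorname{diag}(Q^{1/2},R^{1/2})$. Write $\Phi^\star$ for the centralized minimizer and $J_N^\star$ for its cost.

A response has *horizon* $T$ if $\Phi[t]=0$ for $t>T+1$. We allow $T=\infty$. The loss due to exact containment is
$$\Gamma(\kappa,T):=\inf\{J_N(\Phi)-J_N^\star:\ \Phi\text{ is a response of radius }\kappa\text{ and horizon }T\},$$
with $\Gamma=+\infty$ if there is no such response. The architecture $\theta=(\kappa,\bar\kappa,T)$ of [1] lets the radius grow with time from $\kappa$ to $\bar\kappa$. Its exact localized cost $J_\theta^{\rm loc}$ therefore satisfies
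$$\Gamma(\bar\kappa,T)\le J_\theta^{\rm loc}-J_N^\star\le\Gamma(\kappa,T).\tag{1}$$

We use two facts from [1, Theorem 1 and Lemma 7]. Under Assumptions 1 and 2, there are $C$ and $\mu>0$, depending only on the constants in those assumptions, such that
$$|\Phi^\star[t]_{ab}|\le Ce^{-2\mu(t+d(a,b))}.\tag{2}$$
Moreover, every response satisfies
$$J_N(\Phi)-J_N^\star=\tfrac12\|W(\Phi-\Phi^\star)\|_2^2.\tag{3}$$

## 3 Local right inverses from heterogeneity

Our random model concerns only the diagonal of $A$.

**Assumption 4 (Heterogeneity).** The entries $\omega_a:=A_{aa}$ are independent and have densities bounded by $1/\sigma$, where $\sigma\in(0,1]$. The other entries of $A$, and the matrices $B,Q,R$, are deterministic.

The plant is drawn once and is known to the designer. For a random plant, every other assumption is required almost surely, with deterministic constants.

We consider two conditions on the actuators. Neither refers to a local controller.

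**Assumption 5 (Uniform accessibility).** There are constants $\ell$ and $\gamma_{\rm a}>0$ with the following property. Every state coordinate $a$ ends a chain $a_0,a_1,\dots,a_m=a$, with $m\le\ell$, in which $a_0$ is an input, the other members are distinct states, and
$$|B_{a_1a_0}|\ge\gamma_{\rm a},\qquad |A_{a_{k+1}a_k}|\ge\gamma_{\rm a}\quad(1\le k<m).$$

**Assumption 6 (Uniform controllability).** There are constants $\ell$ and $\gamma_{\rm c}>0$ such that
$$G:=\sum_{t<\ell}A^tBB^\top(A^\top)^t\succeq\gamma_{\rm c}I.$$

Assumption 6 implies Assumption 5 (Lemma 1). Assumption 5 permits very sparse actuation. It holds, for example, on a scalar grid whose neighbor couplings are bounded away from zero and which has one actuator in each block of a fixed size. Assumption 6 is close to necessary for bounded FIR responses. If $\|A^{-1}\|$ is uniformly bounded, it follows from the existence of any response with uniformly bounded horizon and $\|\cdot\|_\infty$ norm.

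The model includes small perturbations of a given plant. Suppose that a deterministic plant satisfies Assumptions 1–3 and either 5 or 6. Add to $A$ a diagonal matrix $\Omega$ with independent entries uniform on $[0,\sigma]$. If $\|F^t\|\le L\alpha^t$, then induction gives $\|(F+\Omega)^t\|\le L(\alpha+L\sigma)^t$. Also, $G$ is Lipschitz in $A$ on bounded sets. Hence, for $\sigma$ below a constant $\sigma_0$, the same assumptions persist with constants independent of $\sigma$, and Assumption 4 holds.

The next theorem is our structural result.

**Theorem 1 (Local right inverse with bounded moments).** Suppose Assumptions 1–5 hold, and fix $\nu\ge1$. There are constants $r_1$ and $C$, independent of $N$ and $\sigma$, such that almost surely the plant has a response $\mathcal R$ of radius $r_1$ satisfying
$$|\mathcal Re_j|_1\le Y_j,\qquad \mathbb E\,Y_j^\nu\le C\sigma^{-C}\tag{4}$$
for every state coordinate $j$. Here $Y_j\ge1$ depends only on the $\omega_a$ with $d(a,j)\le r_1$. Under Assumption 6, $\mathcal R$ can also be given a finite horizon $T_1$ independent of $N$ and $\sigma$.

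The proof, in Appendices A.2 and A.3, has three parts. We first treat the diagonal entries as indeterminates and solve $\mathcal Z\psi=e_j$ locally up to a scalar denominator, uniformly over all couplings. We then cancel a global response on two separate shells around $j$. The two denominators are independent and almost surely coprime, so a Bézout identity removes them. The resulting norm may have a heavy tail. Choosing the best of several further independent shells gives the moment bound.

## 4 Exact localization and near-optimality

### 4.1 The loss due to containment

Using $\mathcal R$ to repair a truncated optimal response gives the main result.

**Theorem 2 (Exact localized SLS gap for heterogeneous plants).** Suppose Assumptions 1–5 hold. There are constants $\kappa_0,T_0,C,c$, independent of $N$ and $\sigma$, and a random variable $\Xi\ge0$ with
$$\mathbb E\,\Xi\le C\sigma^{-C},\qquad \mathbb P(\Xi>C\sigma^{-C})\le1/N,\tag{5}$$
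such that the following statements hold almost surely.

(a) For every $\kappa\ge\kappa_0$, $\ \Gamma(\kappa,\infty)\le\Xi e^{-c\kappa}$.

(b) If Assumption 6 also holds, then for every $\kappa\ge\kappa_0$ and $T\ge T_0$,
$$\Gamma(\kappa,T)\le\Xi e^{-c\kappa}+Ce^{-cT}.\tag{6}$$

The proofs for this section are in Appendix A.4. The feasibility thresholds do not depend on $\sigma$. Weak heterogeneity affects only the prefactor of the spatial term. The construction in the proof need not be carried out in practice, since for finite $T$ the usual localized quadratic program attains $\Gamma(\kappa,T)$.

### 4.2 Resources for prescribed performance

**Corollary 1 (Radius and memory).** Under Assumptions 1–4 and 6, there is a constant $c_1$, independent of $N$ and $\sigma$, with the following property. With probability at least $1-1/N$, for every $\varepsilon\in(0,1)$, the architecture
$$\kappa=\bar\kappa=\Big\lceil c_1\Big(1+\log\frac1\varepsilon+\log\frac1\sigma\Big)\Big\rceil,\qquad T=\Big\lceil c_1\Big(1+\log\frac1\varepsilon\Big)\Big\rceil\tag{7}$$
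is exactly feasible and satisfies $J_\theta^{\rm loc}-J_N^\star\le\varepsilon$.

For fixed $\sigma$, this is the scaling that [1] obtains from a deadbeat gain.

In a random plant, a few disturbance locations may still be expensive to contain. If the designer can choose the perturbation, all locations can be controlled at once.

**Corollary 2 (Deterministic detuning).** Let a deterministic plant satisfy Assumptions 1–3 and 6. For every $\sigma\in(0,\sigma_0)$ there is a diagonal $\Omega$, with $\|\Omega\|\le\sigma$, such that the following holds. For all $\kappa\ge\kappa_0$ and $T\ge T_0$, the plant $(A+\Omega,B)$ has a response $\Phi$ of radius $\kappa$ and horizon $T$ with
$$\|\Phi-\Phi^\star\|_\infty^2\le C\sigma^{-C}e^{-c\kappa}+Ce^{-cT}.$$
Here $\Phi^\star$ is the optimum for the detuned plant, and all constants are independent of $N$ and $\sigma$.

By (3), the same bound holds for $\Gamma(\kappa,T)$. Under Assumptions 1–3, families that admit near-optimal exact containment are thus dense among uniformly controllable families, in operator norm and uniformly in $N$.

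### 4.3 Output feedback

Let $y=Hx+n$, where $H$ is deterministic and $w,n$ are independent unit white noises. Under strictly causal stabilizing controllers, the closed-loop maps from $(w,n)$ to $(x,u)$ are the $\Theta\in z^{-1}\mathcal{RH}_\infty$ with [3]
$$\mathcal Z\Theta=[\,I\;\;0\,],\qquad \Theta\begin{bmatrix}zI-A\\-H\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.\tag{8}$$
Let $\Gamma_{\rm of}(\kappa,T)$ be the increase in the minimum of $\frac12\|W\Theta\|_2^2$ when $\Theta$ is restricted to radius $\kappa$ and horizon $T$.

**Corollary 3 (Exact localized LQG).** Suppose that Assumptions 1–4 and 6 hold for $(A,B,Q,R)$ and for the dual data $(A^\top,H^\top,I,I)$. Then Theorem 2(b), including (5), holds with $\Gamma_{\rm of}$ in place of $\Gamma$.

## 5 Sharpness of the resource law and the growth assumption

Consider a ring of $N$ scalar subsystems,
$$x_i(t+1)=\omega_ix_i(t)+u_i(t)-\tfrac12u_{i-1}(t)+w_i(t),\qquad Q=I,\quad R=B^\top B,\tag{9}$$
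with $\omega_i\in[2,2+\sigma]$ and $\sigma\in[0,1]$. Since $\|B^{-1}\|\le2$, Assumptions 1–3 and 6 hold with absolute constants, using $\ell=1$, $K_s=B^{-1}A$, and $L_s=A$. If $\sigma>0$ and the $\omega_i$ are independent and uniform, Assumption 4 holds too.

**Theorem 3 (Matching lower bounds).** For (9), every choice of $\omega_i\in[2,2+\sigma]$, and all $\kappa,T$ with $N\ge2\kappa+2$,
$$\Gamma(\kappa,T)\ge\max\{\sigma^{-2}4^{-\kappa},\ 16^{-(T+2)}\}.$$
In particular, if $\sigma=0$, there is no response of radius $\kappa$, even with infinite horizon.

On large rings, a loss of at most $\varepsilon$ therefore requires, by (1),
$$\bar\kappa\ge\log_2(1/\sigma)+\tfrac12\log_2(1/\varepsilon),\qquad T\ge\tfrac14\log_2(1/\varepsilon)-2.$$
The orders of the footprint and the horizon in (7) cannot be improved. Direct truncation needs a radius of only $O(\log(1/\varepsilon))$ for every $\sigma$ [1]. The term $\log(1/\sigma)$ is thus due to exact containment alone.

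**Proposition 1 (Failure under exponential growth).** For every integer $h\ge1$ there is a family of random plants, on trees of degree at most three, such that:

(a) Assumptions 1, 2, 4, and 6 hold with a fixed $\sigma>0$;

(b) every ball of radius $r$ has at most $C_h2^{r/h}$ nodes;

(c) for every realization, every response has radius at least $h\log_2N-C_h$.

Both results are proved in Appendix A.5.

## 6 Conclusion

On graphs of subexponential growth, and under the standing LQR assumptions, uniform controllability and independent diagonal heterogeneity suffice for near-optimal exact containment. The radius and horizon do not depend on network size. Heterogeneity of size $\sigma$ costs $O(\log(1/\sigma))$ additional hops and no additional memory horizon, and this order is attained.

Three limitations remain. The thresholds and the exponent of $1/\sigma$ given by the proof are large, so the results establish scaling laws rather than numerical design values. Every diagonal entry must have a density, which excludes exact integrators and finite catalogs of components. Finally, containment is exact only for the plant used in synthesis.

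## Appendix A Auxiliary facts and proofs

Throughout, "bounded" means bounded by a constant independent of $N$ and $\sigma$.

### A.1 Global responses and polynomial estimates

For a matrix $F$, let $[\![F]\!]_\mu$ be the largest row or column sum of the array $e^{\mu d(a,b)}|F_{ab}|$. For a transfer matrix, sum this quantity over its coefficients. The resulting norm is submultiplicative and dominates $\|F\|_\infty$. Assumption 3 and (2) give
$$[\![\Phi^\star[t]]\!]_\mu\le Ce^{-\mu t},\qquad [\![A]\!]_\mu+[\![B]\!]_\mu\le C.\tag{10}$$

**Lemma 1 (Consequences of controllability).** Assumptions 1, 3, and 6 imply Assumption 5. They also give a response $\Phi^{\rm c}$ with $\Phi^{\rm c}[t]=0$ for $t>\ell$ and, after decreasing $\mu$ if necessary, $[\![\Phi^{\rm c}]\!]_\mu\le C$.

*Proof.* Since $G_{aa}\ge\gamma_{\rm c}$, we have $\sum_{t<\ell}\sum_b|(A^tB)_{ab}|\ge\sqrt{\gamma_{\rm c}}$. Expand these entries as sums over walks from an input to $a$. At most $\ell\beta(r_0)^\ell$ walks contribute, and each has at most $\ell$ factors of size at most $L$. Some walk therefore has all its factors bounded away from zero. Erasing its loops gives the required chain.

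The input $u(t)=-B^\top(A^\top)^{\ell-1-t}G^{-1}A^\ell x(0)$, for $0\le t<\ell$, steers $x(0)$ to zero. Let $\Phi^{\rm c}$ be the corresponding response. The matrix $G$ has radius $2\ell r_0$ and satisfies $\gamma_{\rm c}I\preceq G\preceq CI$. The series $G^{-1}=C^{-1}\sum_k(I-G/C)^k$ shows that the entries of $G^{-1}$ decay exponentially with distance. Assumption 3 then bounds $[\![G^{-1}]\!]_\mu$ for small $\mu$, and hence $[\![\Phi^{\rm c}]\!]_\mu$. ∎

For a real polynomial or polynomial vector $f$ in $n$ variables, let $\|f\|_\square$ be the maximum of its Euclidean norm on $[-L,L]^n$. When the degrees, the number of variables, and the number of factors are bounded, the following facts hold with uniform constants.

**(P1)** The norm $\|\cdot\|_\square$ is equivalent to any norm on the coefficients, and $\|\partial_af\|_\square\le C\|f\|_\square$.

**(P2)** Nonzero scalar polynomials satisfy $\|\prod_if_i\|_\square\ge c\prod_i\|f_i\|_\square$. In particular, at a point $s^0$ of the cube maximizing $|\prod_if_i|$, we have $|f_i(s^0)|\ge c\|f_i\|_\square$ for every $i$.

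**(P3)** For a nonzero scalar $f$, the subset of the cube where $|f|\le\eta\|f\|_\square$ has volume at most $C\eta^c$.

Fact (P1) holds because the space is finite dimensional. Fact (P2) follows by compactness, since a product of nonzero polynomials is nonzero. Fact (P3) follows from the Brudnyi–Ganzburg inequality [17]: if $f$ has degree at most $k$ and $E$ is a measurable subset of a convex body $K\subset\mathbb R^n$, then $\max_K|f|\le(4n|K|/|E|)^k\sup_E|f|$.

The next lemma needs no bound on the size of the roots. This matters because our polynomials may have very small leading coefficients.

**Lemma 2 (Bézout identity with separated roots).** Let $\eta\in(0,1]$, and let $q_1,q_2$ be real polynomials in $z$ of degree at most $k$, with $|q_1(0)|,|q_2(0)|\ge\eta$. Suppose every complex root of $q_1$ is at distance at least $\eta$ from every root of $q_2$. Then $\xi_1q_1+\xi_2q_2=1$ for real polynomials $\xi_i$ of degree at most $2k^2$ with $|\xi_i|_1\le C_k\eta^{-k^2-1}$.

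*Proof.* The claim is immediate if either polynomial is constant. Otherwise set $m_\lambda=\max\{1,|\lambda|\}$ and $f_\lambda=(z-\lambda)/m_\lambda$. Write $q_1=c_1\prod f_\lambda$ and $q_2=c_2\prod f_{\lambda'}$, listing roots with multiplicity. Since $|f_\lambda(0)|\le1$, both $|c_i|$ are at least $\eta$. Also $|f_\lambda|_1\le2$.

Take one root of each polynomial, and assume by symmetry that $|\lambda|\ge|\lambda'|$. Then
$$1=\frac{m_{\lambda'}f_{\lambda'}-m_\lambda f_\lambda}{\lambda-\lambda'} .$$
If $|\lambda|\le1$, keep this identity. If $|\lambda|>1$, multiply it by $z/\lambda$ and add the identity $1-z/\lambda=-(m_\lambda/\lambda)f_\lambda$. In either case we obtain $1=gf_\lambda+g'f_{\lambda'}$, where $g,g'$ have degree at most one and $|g|_1,|g'|_1\le2/\eta$.

Multiply these identities over all pairs of roots and expand. A term that never selects some factor $f_\lambda$ of $q_1$ must select every factor $f_{\lambda'}$ of $q_2$. Each term is therefore a multiple of $q_1/c_1$ or of $q_2/c_2$. Its cofactor is a product of at most $k^2$ multipliers $g,g'$ and at most $k^2$ factors $f$. Collect the terms and take real parts. ∎

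### A.2 Local solvability with an indeterminate diagonal

This subsection is deterministic and uses only Assumptions 1, 3, and 5. Let $A^\circ$ be $A$ with its diagonal removed. With one indeterminate $s_a$ for each state coordinate, define
$$M(s)=[\,\operatorname{diag}(s)-A^\circ\;\;-B\,],\qquad\text{so that}\qquad\mathcal Z=M(z\mathbf 1-\omega).$$
On the cube $|s_a|\le L$, we have $\|M(s)\|\le4L$.

Set $h=(\ell+1)r_0$ and $n_1=\beta(\ell r_0)\beta(2r_0)$. By Assumption 3, there is a positive multiple $r$ of $h$ with
$$(1+1/n_1)^{r/h}>\beta(r).\tag{11}$$
For a state coordinate $j$, let $M_j$ be the submatrix of $M$ formed by the columns within distance $r$ of $j$ and the rows within distance $r+r_0$. These columns vanish in all other rows. The matrix $M_j$ has at most $n:=\beta(r+r_0)$ rows, columns, and variables.

**Lemma 3 (Dual inequality).** There is a constant $C$ such that every polynomial vector $y$, indexed by the rows of $M_j$ and of degree at most $4n$ in its variables, satisfies
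$$\|y_j\|_\square\le C\|M_j^\top y\|_\square .$$

*Proof.* Put $g=M_j^\top y$ and take any $t_0>\|g\|_\square$. We show that $\|y_j\|_\square\le\Lambda^nt_0$ for a sufficiently large constant $\Lambda>1$. Suppose otherwise.

*Separating large and small entries.* One of the $n$ intervals $(\Lambda^mt_0,\Lambda^{m+1}t_0]$, $0\le m<n$, contains none of the numbers $\|y_a\|_\square$. Call it $(t,\Lambda t]$, and let
$$U=\{a:\|y_a\|_\square>\Lambda t\},\qquad U_\rho=\{a\in U:d(a,j)\le\rho\}.$$
Then $j\in U$, $\|g\|_\square\le t$, and $\|y_a\|_\square\le t$ for $a\notin U$. By (P2), there is a point $s^0$ of the cube with $|y_a(s^0)|\ge c\Lambda t$ for all $a\in U$.

*Kernel vectors are small on $U$.* Let $v$ be a real unit vector such that $M_j(s^0)v$ vanishes in the rows of $U$. Let $a\in U$ also be a state column of $M_j$. The variable $s_a$ occurs in just one entry of $M_j$, so $\partial_ag=M_j^\top\partial_ay+y_ae_a$. Pairing with $v$ at $s^0$ gives
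$$y_a(s^0)v_a=v^\top\partial_ag(s^0)-(M_j(s^0)v)^\top\partial_ay(s^0).$$
The last term involves only entries of $y$ outside $U$. By (P1), the right side is at most $Ct$ in absolute value. Hence the part $v_U$ of $v$ on the state columns in $U$ satisfies
$$\|v_U\|\le C/\Lambda,\tag{12}$$
with $C$ independent of $\Lambda$.

*Columns that feed $U$.* Fix $0\le\rho\le r-h$. For each $a\in U_\rho$, follow its chain from Assumption 5 until it first enters $U$. The preceding member is an input or a state outside $U$, and it lies within distance $\ell r_0$ of $a$. Its column has an entry of size at least $\gamma_{\rm a}$ in a row of $U$.

This produces at least $|U_\rho|/\beta(\ell r_0)$ distinct columns. Select greedily a subset $I$ of them with mutual distances greater than $2r_0$. Then $|I|\ge|U_\rho|/n_1$, and the columns in $I$ have disjoint supports.

*Counting.* The columns in $I\cup U_{\rho+\ell r_0}$ meet the rows of $U$ only in $U_{\rho+h}$. Suppose that
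$$|I|+|U_{\rho+\ell r_0}|>|U_{\rho+h}|.$$
Then some unit vector $v$ supported on these columns has $M_j(s^0)v=0$ in all rows of $U$. For $b\in I$, consider a row of $U$ in which column $b$ has an entry of size at least $\gamma_{\rm a}$. No other column of $I$ meets this row, so $\gamma_{\rm a}|v_b|\le4L\|v_U\|$. It follows that $1=\|v\|\le C\|v_U\|$. For large $\Lambda$, this contradicts (12).

Therefore
$$|U_{\rho+h}|\ge|U_{\rho+\ell r_0}|+|I|\ge(1+1/n_1)|U_\rho|.$$
Since $|U_0|\ge1$, iteration and (11) give $|U_r|>\beta(r)$, which is impossible. ∎

**Lemma 4 (Local solution with a scalar denominator).** For every state coordinate $j$ there are a polynomial $p_j$ and a polynomial vector $v_j$, of degree at most $2n$, with
$$M(s)v_j(s)=p_j(s)e_j,\qquad\|p_j\|_\square=1,\qquad\|v_j\|_\square\le C.\tag{13}$$
Both involve only variables within distance $r$ of $j$, and $v_j$ is supported within that distance.

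*Proof.* Let $k\ge1$ be the rank of $M_j$ over the field of rational functions. Let $\pi_i$ be the $i$th elementary symmetric function of the eigenvalues of $M_jM_j^\top$. It is a polynomial of degree at most $2i$, and $p:=\pi_k$ is not identically zero. Define
$$P=M_j^\top\sum_{i<k}\pi_i\,(-M_jM_j^\top)^{k-1-i}.$$
At a real point with $p\ne0$, every nonzero eigenvalue $\lambda$ of $M_jM_j^\top$ satisfies $p/\lambda=\sum_{i<k}\pi_i(-\lambda)^{k-1-i}$. Hence $P=pM_j^+$ there, where $M_j^+$ is the pseudoinverse. This is Decell's formula [18]. Such points are dense, so polynomial identities can be checked on them.

Set $v=Pe_j$. The vector $y=pe_j-M_jv=p(I-M_jM_j^+)e_j$ satisfies $M_j^\top y=0$. Lemma 3 gives $y_j=0$. Since $py_j=y^\top y$, we obtain $y=0$, that is, $M_jv=pe_j$.

Now take $y=P^\top v$, which has degree at most $4n$. Then $y_j=v^\top v$ and $M_j^\top y=pv$. Lemma 3 gives $\|v\|_\square^2\le C\|p\|_\square\|v\|_\square$. Divide $p$ and $v$ by $\|p\|_\square$, and extend $v$ by zero. ∎

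### A.3 Proof of Theorem 1

Let $\Phi^{\rm g}=\Phi^{\rm c}$ if Assumption 6 holds, and $\Phi^{\rm g}=\Phi^\star$ otherwise. In both cases $|\Phi^{\rm g}e_j|_1$ is at most a deterministic constant.

*Cutting a global response.* For $\rho\ge r_0$, let $\phi^\rho$ be $\Phi^{\rm g}e_j$ with all entries beyond distance $\rho$ from $j$ deleted. Since $\mathcal Z$ has radius $r_0$,
$$\mathcal Z\phi^\rho=e_j+g^\rho,\qquad|\phi^\rho|_1+|g^\rho|_1\le C.\tag{14}$$
Here $g^\rho$ is stable, proper, and supported on the shell of state coordinates
$$S_\rho=\{a:\rho-r_0<d(a,j)\le\rho+r_0\}.$$

*Two independent denominators.* Take $\rho_1=r_0$ and $\rho_2=\rho_1+2(r+r_0)$. For $i=1,2$, define
$$P_i=\prod_{a\in S_{\rho_i}}p_a,\qquad q_i(z)=P_i(z\mathbf 1-\omega),$$
$$\psi^{(i)}=q_i\phi^{\rho_i}-\sum_{a\in S_{\rho_i}}g_a^{\rho_i}\,\Big(\frac{P_i}{p_a}v_a\Big)(z\mathbf 1-\omega).$$
An empty product equals one. Equations (13) and (14) give
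$$\mathcal Z\psi^{(i)}=q_ie_j .$$
All degrees and numbers of variables are bounded, and $|\omega_a|\le L$. Thus (P1) gives $|\psi^{(i)}|_1\le C$, and (P2) gives $\|P_i\|_\square\ge c$. The polynomials $P_1$ and $P_2$ involve disjoint sets of variables, so $q_1$ and $q_2$ are independent.

Let $\eta_j$ be the minimum of $1$, $|q_1(0)|$, $|q_2(0)|$, and all distances between a root of $q_1$ and a root of $q_2$. We claim that
$$\mathbb P(\eta_j<\eta)\le C\sigma^{-C}\eta^c,\qquad0<\eta\le1.\tag{15}$$
By Assumption 4, an event involving a bounded number of the $\omega_a$ has probability at most $\sigma^{-C}$ times its volume. Since $q_i(0)=P_i(-\omega)$, (P3) bounds the probability that $|q_i(0)|<\eta$.

For the root distances, condition on $q_2$, which is almost surely nonzero, and fix one of its roots $\zeta$. Adding the same real number $t$ to every $\omega_a$ occurring in $P_1$ translates every root of $q_1$ by $t$. Consider the set of parameters for which $q_1\not\equiv0$ has a root within distance $\eta$ of $\zeta$. This set meets every line parallel to $\mathbf 1$ in length at most $C\eta$. By Fubini's theorem, its volume in the cube is at most $C\eta$. Summing over the boundedly many roots $\zeta$ proves (15).

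In particular, $\eta_j>0$ almost surely. Lemma 2 then gives $\psi_j=\xi_1\psi^{(1)}+\xi_2\psi^{(2)}$ with
$$\mathcal Z\psi_j=e_j,\qquad|\psi_j|_1\le C\eta_j^{-C}.$$
This vector is supported within a bounded distance of $j$. Its entries are sums of stable proper functions multiplied by polynomials of bounded degree.

*Restoring causality.* Choose a constant $k$ such that every $z^{-k}\psi_a$ is strictly proper. Let $\Psi$ have columns $\psi_a$, and set
$$\mathcal R^0=\sum_{t<k}z^{-t-1}\begin{bmatrix}A^t\\0\end{bmatrix}+z^{-k}\Psi A^k .$$
Applying $\mathcal Z$ to the first sum gives $I-z^{-k}A^k$. Hence $\mathcal R^0$ is a response. Moreover,
$$|\mathcal R^0e_j|_1\le X_j:=C\max_{d(a,j)\le kr_0}\eta_a^{-C}.$$
There is a constant $r'$ such that $\mathcal R^0$ has radius $r'$ and $X_j$ depends only on the $\omega_a$ within distance $r'$ of $j$. By (15), there is also a constant $c_*>0$ with
$$\mathbb P(X_j>x)\le C\sigma^{-C}x^{-c_*},\qquad x\ge1.\tag{16}$$

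*Improving the tail.* Choose an integer $J$ with $c_*J>\nu$. Consider the radii $\rho'_i=r_0+2(i-1)(r_0+r')$, for $1\le i\le J$. By (14), each vector
$$\phi^{\rho'_i}-\mathcal R^0g^{\rho'_i}$$
is stable and strictly proper, and $\mathcal Z$ maps it to $e_j$. Its $|\cdot|_1$ norm is at most $CV_i$, where $V_i$ is the maximum of $1$ and the $X_a$ with $a\in S_{\rho'_i}$.

The variables $V_1,\dots,V_J$ depend on disjoint sets of the $\omega_a$, so they are independent. Let $\mathcal Re_j$ be a candidate with the smallest $V_i$, and put $Y_j=C\min_iV_i$. A union bound on each shell, together with (16), gives
$$\mathbb P(Y_j>x)\le C\sigma^{-C}x^{-c_*J},\qquad x\ge1 .$$
The sizes of the shells affect $C$ but not $c_*$. Integrating this tail proves (4). Both the support of $\mathcal Re_j$ and the variables determining $Y_j$ lie within distance $r_1=\rho'_J+r_0+r'$ of $j$.

If $\Phi^{\rm g}=\Phi^{\rm c}$, every series in the construction is a Laurent polynomial with bounded exponents. Then $\mathcal R$ has a bounded horizon $T_1$. ∎

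### A.4 Proofs of the performance guarantees

*Proof of Theorem 2.* Take $\mathcal R$ from Theorem 1 with $\nu=4$, and set $\kappa_0=r_0+r_1$.

*Terminating in time.* In case (a), let $\widetilde\Phi=\Phi^\star$ and read $e^{-\mu T}$ as zero. In case (b), let $T_0=\ell+T_1+1$ and $m=T-\ell-T_1$, and define
$$\widetilde\Phi=\sum_{t=1}^m\Phi^\star[t]z^{-t}+z^{-m}\Phi^{\rm c}\,\Phi_x^\star[m+1].$$
This response follows the optimal trajectory for $m$ steps and then steers it to zero. It vanishes after index $m+\ell$. In both cases, (10) and Lemma 1 give
$$[\![\widetilde\Phi]\!]_\mu\le C,\qquad\|\widetilde\Phi-\Phi^\star\|_\infty\le Ce^{-\mu T}.$$

*Truncating in space and repairing.* Let $\widehat\Phi$ retain the entries of $\widetilde\Phi$ at distance at most $\kappa-\kappa_0$. Then $\|\widehat\Phi-\widetilde\Phi\|_\infty\le Ce^{-\mu\kappa}$. Define
$$\Delta=\mathcal Z\widehat\Phi-I=\mathcal Z(\widehat\Phi-\widetilde\Phi),\qquad\Phi=\widehat\Phi-\mathcal R\Delta .$$
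The residual $\Delta$ is stable and proper, and has radius $\kappa-r_1$. Hence $\Phi$ is a response of radius $\kappa$. In case (b), it vanishes after index $m+\ell+T_1+1=T+1$. With $F=\widehat\Phi-\Phi^\star$, we have
$$\Phi-\Phi^\star=F-\mathcal R\Delta,\qquad\|F\|_\infty\le C(e^{-\mu\kappa}+e^{-\mu T}),\qquad\|\Delta\|_\infty\le Ce^{-\mu\kappa}.\tag{17}$$

*Cost.* We have $\|F\|_2\le C\|F\|_\infty$, $\|\mathcal R\Delta\|_2\le\|\mathcal R\|_2\|\Delta\|_\infty$, and $\|\mathcal R\|_2^2\le N^{-1}\sum_jY_j^2$. Identity (3) therefore gives (a) and (b), with $c=2\mu$ and
$$\Xi=C\Big(1+\frac1N\sum_jY_j^2\Big).$$
By (4), $\mathbb E\,\Xi\le C\sigma^{-C}$. The variables $Y_j$ and $Y_{j'}$ are independent when $d(j,j')>2r_1$, so $\operatorname{Var}\Xi\le C\sigma^{-C}/N$. Chebyshev's inequality gives the second bound in (5) after enlarging $C$. ∎

*Proof of Corollary 1.* On the event $\Xi\le C\sigma^{-C}$, a sufficiently large $c_1$ in (7) ensures $\kappa\ge\kappa_0$ and $T\ge T_0$. It also makes each term of (6) at most $\varepsilon/2$. Apply (1). ∎

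*Proof of Corollary 2.* Draw $\Omega$ as in Section 3 and apply Theorem 1 with $\nu=4$. By Markov's inequality, there is $x\le C\sigma^{-C}$ for which every event $\{Y_j>x\}$ has probability at most $1/(4\beta(2r_1))$. Each event is independent of the collection of all the others, apart from at most $\beta(2r_1)$ of them.

The Lovász local lemma [19] states that finitely many events, each of probability at most $1/(4k)$ and each independent of the collection of all but $k$ others, can be avoided simultaneously with positive probability. Hence some realization has $Y_j\le x$ for all $j$. Since $\mathcal R$ has bounded radius and horizon, $\|\mathcal R\|_\infty\le Cx$ for this realization. Now use (17). ∎

*Proof of Corollary 3.* Apply the construction above, with $\nu=8$, to the original and the dual data. Let $\Phi$ be the first response and $\Phi'$ the transpose of the second, so that $\Phi'\operatorname{col}(zI-A,-H)=I$. As in [3], the map
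$$\Theta(\Phi,\Phi')=\Phi\,[\,I\;\;0\,]+\begin{bmatrix}I\\0\end{bmatrix}\Phi'-\Phi(zI-A)\Phi'$$
is strictly proper and satisfies (8). It has radius $2\kappa+r_0$ and horizon $2T+1$.

The centralized optimum is $\Theta(\Phi^\star,\Phi'^\star)$. Indeed, the Kalman prediction error is $e=\Phi'^\star\operatorname{col}(w,n)$, and the separation principle gives $\operatorname{col}(x-e,u)=\Phi^\star(w-(zI-A)e)$. Since (8) is affine, the analogue of (3) holds.

Let $\|F\|_4^4$ be the average of $N^{-1}\operatorname{tr}[(F^*F)^2]$ over the unit circle. Then $\|F\|_2\le C\|F\|_4\le C'\|F\|_\infty$. Hölder's inequality also gives $\|F(zI-A)F'\|_2\le C\|F\|_4\|F'\|_4$. Expanding $\Theta(\Phi,\Phi')$ about the optimum therefore bounds the loss by $C(\delta+\delta^2)$, where
$$\delta=\|\Phi-\Phi^\star\|_4^2+\|\Phi'-\Phi'^\star\|_4^2 .$$

On the unit circle, the entries of $\mathcal R^*\mathcal R$ are bounded by $Y_jY_{j'}$ and vanish beyond distance $2r_1$. Hence $\|\mathcal R\|_4^4\le CN^{-1}\sum_jY_j^4$, and the same holds for the dual inverse with its variables $Y_j'$. By (17), the loss is at most $\Xi e^{-2\mu\kappa}+Ce^{-2\mu T}$, where
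$$\Xi=C\Big(1+\frac1N\sum_j\big(Y_j^4+Y_j'^{\,4}\big)\Big).$$
The bounds (5) follow as before. Passing from $(\kappa,T)$ to $(2\kappa+r_0,2T+1)$ changes only the constants. ∎

### A.5 Proofs of the lower bounds

*Proof of Theorem 3.* In the input variable $Bu$, the centralized problem splits into $N$ scalar problems. The optimal state after an impulse at $j$ is therefore $x^\star(t)=f_j^te_j$. Here $f_j=\omega_j/(1+P_j)$, and the scalar Riccati solution satisfies $0\le P_j\le1+\omega_j^2$. Thus $f_j\ge\omega_j/(2+\omega_j^2)>1/4$.

Let $\Phi$ be a response of radius $\kappa$ and horizon $T$, and let $x(t)=\Phi_x[t+1]e_j$. By (3), its loss is at least the average over $j$ of
$$\tfrac12\sum_t\|x(t)-x^\star(t)\|^2.$$
For finite $T$ we have $x(T+1)=0$, so this quantity is at least $\frac12f_j^{2(T+1)}\ge16^{-(T+2)}$.

For the spatial bound, relabel the ring so that $j=0$, and put
$$m(t)=\sum_{i=-\kappa}^{\kappa+1}2^ix_i(t).$$
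These nodes are distinct because $N\ge2\kappa+2$. Each permitted input $u_i$ enters $m(t+1)$ with coefficient $2^i-\frac12\,2^{i+1}=0$. Consequently,
$$m(t+1)=\omega_0m(t)+\sum_{0<|i|\le\kappa}2^i(\omega_i-\omega_0)x_i(t).$$
Since $m(0)=1$, $m$ is bounded, and $\omega_0\ge2$, summation gives
$$1=-\sum_{t\ge0}\omega_0^{-t-1}\sum_{0<|i|\le\kappa}2^i(\omega_i-\omega_0)x_i(t).$$
This is impossible if $\sigma=0$. Otherwise, the Cauchy–Schwarz inequality yields
$$1\le\frac13\cdot\frac43\,4^\kappa\sigma^2\sum_t\sum_{i\ne0}x_i(t)^2 .$$
The optimal state vanishes at every $i\ne0$, so the loss is at least $\frac98\sigma^{-2}4^{-\kappa}$. ∎

*Proof of Proposition 1.* Take a complete binary tree of depth $k$ and replace each edge by a path of length $h$. Call the original nonleaf vertices branch nodes. The graph satisfies (b), and $N=1+h(2^{k+1}-2)$.

Give each node one state, and take $Q=R=I$. Each branch node $b$ has one input $u_b$. Its left and right children $i,i'$ obey
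$$x_i^+=\omega_ix_i+u_b+\delta x_b,\qquad x_{i'}^+=\omega_{i'}x_{i'}+u_b-\delta x_b .$$
Every other nonroot node $i$, with parent $b$, obeys $x_i^+=\omega_ix_i+x_b$. The root has an additional input acting only on its own state. The $\omega_i$ are independent. They are uniform on $[1,1+\sigma]$ along paths that replace right edges, and uniform on $[0,\sigma]$ elsewhere.

At $\delta=\sigma=0$, the plant is a direct sum of the actuated root and identical blocks. Each block consists of two Jordan chains, with eigenvalues $0$ and $1$, driven at their first states by one input. Such a block is controllable. Assumptions 1, 2, and 6 thus hold with constants depending only on $h$. The perturbation bounds in Section 3 apply to any perturbation of small norm, so these assumptions persist for fixed small $\delta,\sigma>0$. This proves (a).

Consider any response to an impulse at the root. The root state is not identically zero. Suppose that $x_b\not\equiv0$ at a nonleaf node $b$. If $b$ has one child, that child's state is not identically zero. If $b$ has two children and both states vanish identically, subtracting their equations gives $2\delta x_b\equiv0$, a contradiction. By induction, the response reaches a leaf, at distance $hk\ge h\log_2N-C_h$ from the root. ∎
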